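# A Short Proof for Group Testing on General Set-Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing, an unknown set of contaminated items is to be found by testing pools of items. In the generalized version studied by Gonen, Langberg, and Sprintson, the unknown set is an edge of a given hypergraph $H=(V,E)$. Their main theorem states that $O(\log|E|+d\log^2 d)$ adaptive tests suffice when all edges have size $d$, and that $\Omega(\log|E|+d)$ tests may be necessary.

We prove this theorem in a few lines, using one rule: set aside the items common to all remaining edges, and test a minimal set of the other items that intersects at least a third of these edges. The rule takes at most $\log_{3/2}|E|+d$ tests, even if the edges only have size at most $d$. Bounds of this order are already known, and the contribution is the simplicity of the proof. We also give a shorter reduction for the NP-hardness of the non-adaptive problem, which shows hardness of approximation within a factor of $|V|^{1-\varepsilon}$.

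## I. Introduction

A group test takes a pool of items and reports whether at least one of them is contaminated. The traditional problem asks how many tests are needed to find the contaminated items when only their number is known. In applications such as medical screening, households and workplaces make some combinations plausible and rule out others. Gonen, Langberg, and Sprintson [1] describe such knowledge by a hypergraph $H=(V,E)$ whose edges are the possible contaminated sets, and call the resulting problem *generalized group testing*.

An adaptive algorithm would like every test to discard a constant fraction of the remaining edges, whatever its outcome. The difficulty is that such a balanced test need not exist. In this work we observe that this situation requires no separate treatment. Choose a minimal pool whose negative outcome would discard at least a third of the edges. Either the pool is balanced, or it is a single item, in which case a positive outcome exposes a contaminated item.

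**Contribution.** For the adaptive setting, we prove an upper bound of $\log_{3/2}|E|+d$ for edges of size at most $d$, together with a lower bound of the same order (Theorem 1). This contains the main theorem of [1] (Theorem 4 there), as well as the $O(\log|E|+d^2)$ bound stated in [1] for edges of unequal sizes. The proof uses no outside results. For the non-adaptive setting, we give an independent short argument that strengthens the two hardness theorems of [1] (Theorem 2). We do not revisit the random construction of non-adaptive tests in [1].

**Related works.** We know of four earlier arguments for adaptive bounds of this type.

- The algorithm of [1] sorts items by degree and looks for balanced tests, relaxing the required balance over about $\log d$ rounds. An entropy estimate bounds the number of edges that survive each round, and a random non-adaptive design completes the search.
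- Vorobyev [2] obtains the optimal order. He groups items into dyadic degree classes, groups the classes into blocks, and locates each contaminated item by a search on three levels.
- Nikpey, Sarkar, and Saeedi Bidokhti [3] place a distribution on $E$ and bound the expected number of tests. Their algorithm runs informative tests while it can find them, and then moves to a second stage of individual testing.
- Much earlier, Triesch [4] studied the same problem as edge search in hypergraphs of bounded rank. His short proof builds a vertex cover greedily by maximum degree, uses Kraft's inequality to obtain a search tree whose leaves respect the greedy order, finds the first contaminated item of the cover, and inducts on the rank. His bound is numerically better than ours.

The search for balanced tests, as in [1], [3], and the charging of a constant number of tests to each contaminated item, as in [2], [4], are thus not new. Splitting a minimal large object to obtain a $1/3$–$2/3$ balance is also classical, and is familiar from tree separators [5]. What we add is a choice of test under which these ideas alone give the theorem. It needs no ordering by degree, search tree, coding inequality, induction on $d$, or second stage.

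## II. Problem Formulation

An instance is a hypergraph $H=(V,E)$, where $V$ is a finite set of items and $E$ is a nonempty family of distinct subsets of $V$. An unknown edge $S\in E$ is contaminated. A test $T\subseteq V$ is *positive* if $T\cap S\ne\emptyset$ and *negative* otherwise. Logarithms are to base 2 unless indicated.

**Definition 1 (adaptive testing).** An adaptive algorithm selects each test as a function of the earlier outcomes. It *solves $H$ with $k$ tests* if, for every $S\in E$, it stops after at most $k$ tests with $S$ the only edge consistent with the outcomes.

**Definition 2 (non-adaptive testing).** A test *separates* two edges if it intersects exactly one of them. We write $\mathrm{opt}(H)$ for the smallest size of a family of tests in which every two distinct edges are separated by some test.

### A. Prior upper bounds on adaptive testing

The table lists the worst-case bounds discussed above.

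| Source | Edge size | Number of tests |
|---|---|---|
| Gonen et al. [1] | exactly $d$ | $O(\log\lvert E\rvert+d\log^2 d)$ |
| Gonen et al. [1] | at most $d$ | $O(\log\lvert E\rvert+d^2)$ |
| Vorobyev [2] | exactly $d$ | $\log\lvert E\rvert+2\sqrt{d\log\lvert E\rvert}+O(d)$ |
| Triesch [4] | at most $d$, nonempty | $\lceil\log\lvert E\rvert\rceil+d-1$ |
| Theorem 1 | at most $d$ | $\log_{3/2}\lvert E\rvert+d$ |

## III. Adaptive Generalized Group Testing

We measure progress in two ways: by the number of edges that remain possible, and by the number of items common to all of them. Every test will either reduce the first by at least a third or increase the second.

**Theorem 1.** *Every instance $H=(V,E)$ with edges of size at most $d$ can be solved adaptively with at most*
$$\log_{3/2}|E|+d$$
*tests. Moreover, for all integers $m>d\ge1$ there is an instance with $m$ edges, each of size $d$, that requires at least $\frac12(\log m+d)$ tests.*

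**Proof.** We begin with the lower bound, using the example of [1]. Take the $d+1$ subsets of size $d$ of $\{1,\dots,d+1\}$. A test that intersects one of them misses at most one of them. Hence an adversary can answer each test so that at most one of these edges is ruled out, which forces $d$ tests. Add edges of size $d$ on new items until there are $m$ edges. Since $k$ tests have at most $2^k$ outcome sequences, at least $\max\{d,\log m\}\ge\frac12(\log m+d)$ tests are required.

For the upper bound, let $E'$ be the set of edges consistent with the outcomes so far, and let $C=\bigcap_{e\in E'}e$. Call a set of items *heavy* if it intersects at least $|E'|/3$ edges of $E'$.

> **Algorithm 1.** While $|E'|\ge2$, test an inclusion-minimal heavy subset $T$ of $V\setminus C$, and update $E'$ and $C$. Return the remaining edge.

Such a $T$ exists, because $V\setminus C$ intersects every edge of $E'$ except possibly $C$ itself, and $|E'|-1\ge|E'|/3$. Being heavy, $T$ is nonempty. The contaminated edge $S$ always lies in $E'$, so $C\subseteq S$ and the returned edge is $S$. As $E'$ shrinks, $C$ can only grow.

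To count the tests, we distinguish three cases.

1. *The test is negative.* Every edge that intersects $T$ is discarded, so at most $\frac23|E'|$ edges remain.
2. *The test is positive and $|T|\ge2$.* Then $T$ is the union of two proper subsets, and by minimality neither is heavy. So fewer than $\frac23|E'|$ edges intersect $T$, and only these remain.
3. *The test is positive and $T=\{v\}$.* Every remaining edge contains $v$, so $C$ gains the new item $v$.

Since $E'$ is never empty, the first two cases occur at most $\log_{3/2}|E|$ times in total. Since $C\subseteq S$, the third occurs at most $|S|\le d$ times. ∎

We remark that the algorithm does not need to know $d$, and that it runs in polynomial time. To find $T$, start from $V\setminus C$ and scan the items once, deleting each item whose removal leaves the set heavy. The result is minimal because supersets of heavy sets are heavy.

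## IV. Non-adaptive Generalized Group Testing

As in [1], we establish hardness by a reduction from graph coloring. A connection between test designs and chromatic numbers also appears in [6]. In [1], a color is encoded by a binary word spread over several tests. Here each test serves as a color, which shortens the analysis and widens the gap.

The first assertion below uses only the NP-hardness of computing the chromatic number $\chi(G)$. The second uses Zuckerman's theorem [7]: for every $\delta>0$, it is NP-hard to approximate $\chi(G)$ within a factor of $n^{1-\delta}$ on $n$-vertex graphs.

**Theorem 2.** *Computing $\mathrm{opt}(H)$ is NP-hard. Moreover, for every fixed $0<\varepsilon<1$, it is NP-hard to approximate $\mathrm{opt}(H)$ within a factor of $|V|^{1-\varepsilon}$.*

**Proof.** Let $G$ be a simple graph on $n$ vertices, and let $N(v)$ be the set of neighbors of $v$. For each vertex $v$, the hypergraph $H$ has two items $v,v'$ and two edges
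$$A_v=N(v)\cup\{v'\},\qquad B_v=A_v\cup\{v\}.$$
We claim that
$$\chi(G)\le \mathrm{opt}(H)\le\chi(G)+\lceil\log n\rceil. \tag{1}$$

For the first inequality, note that a test separates $A_v$ and $B_v$ exactly when it contains $v$ and avoids $A_v$. Given a solution, color each $v$ by one such test. That test contains no neighbor of $v$, so no neighbor receives the same color.

For the second inequality, test the color classes of an optimal coloring. The class of $v$ separates $A_v$ and $B_v$. Next, give the primed items distinct binary labels of length $\lceil\log n\rceil$, and for each position test the primed items with a 1 there. Each edge contains exactly one primed item, so these tests separate all other pairs. This proves (1).

Now let $G_0$ be any graph on $r\ge7$ vertices. Form $G$ from $r$ copies of $G_0$ by joining every two vertices in different copies. Then $\chi(G)=r\chi(G_0)$ and $\lceil\log r^2\rceil<r$. By (1), $\chi(G_0)=\lfloor \mathrm{opt}(H)/r\rfloor$, which proves the first assertion.

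Finally, for arbitrary $G$, (1) turns a $|V|^{1-\varepsilon}$-approximation of $\mathrm{opt}(H)$ into an approximation of $\chi(G)$ within $(2n)^{1-\varepsilon}(1+\lceil\log n\rceil)$. This is at most $n^{1-\varepsilon/2}$ for large $n$, so the second assertion follows from [7]. ∎

The first assertion is Theorem 1 of [1]. The second implies Theorem 2 of [1]: a polynomial-time constant-factor approximation would give $\mathrm P=\mathrm{NP}$, and hence a polynomial-time 3-coloring of every 3-colorable graph.

## V. Concluding Remarks

A single rule finds the contaminated edge of any hypergraph in $O(\log|E|+d)$ tests, which is the optimal order in the worst case. Its simplicity costs a constant factor: the coefficient of $\log|E|$ is $1/\log(3/2)\approx1.71$, whereas the finer arguments of [2] and [4] achieve 1. It would be interesting to find an equally short analysis that attains this coefficient, or one that tolerates noisy tests.
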